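# Distributed Linear Quadratic Control: Near-Optimal Consensus with Local Gains and Size-Independent Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with linear quadratic consensus of single integrators on a fixed connected undirected graph. The cost penalizes the control energy, with weight $r$, and the deviation of each agent from its neighborhood average, with weight $q$. Jiao, Trentelman and Camlibel gave a locally computed protocol that achieves consensus for every sampling period $T$. We first show that, on graphs with degrees at most $\Delta$, its cost can exceed the centralized optimum by a factor of order $\Delta$. We then construct a locally computed, linear time-invariant protocol that also achieves consensus for every $T$ and every such graph, whatever its degrees. If the degrees do not exceed a design parameter $\Delta$, its cost is within a factor $1+O(T\sqrt{q\Delta/r})$ of the centralized optimum for every initial state. The agents exchange auxiliary variables, whose number does not depend on the size of the network. For $T\sqrt{q\Delta/r}\le1$, we prove that among local linear time-invariant protocols this excess cost is optimal up to a constant, and that a bounded factor requires $\Omega(\sqrt{\log\Delta})$ variables per agent.

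## I. Introduction

In distributed linear quadratic (LQ) control, a group of agents has to reach consensus at a small quadratic cost, while each agent communicates only with its neighbors. Even for single integrators, the optimal control law depends on the entire graph [2]. One would prefer a law that every agent can compute from local data.

Such a law was proposed by Jiao, Trentelman and Camlibel [1]. Each agent samples the average state of its neighborhood and solves a discounted LQ tracking problem with this average as the reference. Their main result [1, Theorem 7] states that the network reaches consensus for every sampling period. It gives no bound on the global cost.

In this paper we strengthen that result from consensus to near-optimal consensus. We keep the agents, the cost functional and the single exchange with neighbors per sampling period. We allow the agents to store and exchange auxiliary variables, and to know the degrees of their neighbors. The benchmark is the minimum cost over all inputs.

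Several lines of earlier work are related. Consensus under more general sampling patterns was obtained in [5], [6], without a comparison to the centralized LQ optimum. The guaranteed-cost design in [3] uses bounds on the extreme nonzero Laplacian eigenvalues. In [4], every agent runs an observer for the whole network. The closest performance results are those of Shin et al. [7] and Zhou and Matias [8], who obtain near-optimal controllers with size-independent resources by truncating the centralized solution. Their bounds require subexponential graph growth and detectability that is uniform in the network size. The latter fails for consensus costs, even on the disagreement subspace, because the spectral gap can be arbitrarily small. We need neither assumption. The worst-case cost ratio was used to assess designs with limited model information in [9]. Other limitations of local dynamic feedback and of memoryless averaging appear in [10], [11].

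Our construction uses several classical ideas:

- the synthesis of functions of an operator from waves [12];
- damping by many relaxation mechanisms [13], and structural damping [14];
- the Du Fort–Frankel scheme [15];
- Richardson extrapolation, and the trapezoidal rule for analytic functions [16];
- the implementation of a prescribed response by feedback, as in [17].

Put $\tau=T\sqrt{q/r}$. Our contributions are as follows.

1. For any fixed parameters, the worst-case cost ratio of the protocol of [1] on graphs with degrees at most $\Delta$ is of order $\Delta$. The lower bound is uniform in the parameters.
2. We construct a local linear time-invariant protocol that achieves average consensus on every connected graph, for every $T$. On graphs with degrees at most the design parameter $\Delta$, its cost ratio is $1+O(\tau\sqrt\Delta)$. Its order is polylogarithmic in $\Delta$ and $1/\tau$, and independent of the number of agents.
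3. For $\tau\sqrt\Delta\le1$, no protocol of this class improves the excess cost by more than a constant factor, and a bounded ratio requires order $\Omega(\sqrt{\log\Delta})$. Thus auxiliary variables cannot be avoided in this class.
4. For the other cost functional mentioned in [1], which penalizes differences along edges, no protocol of this class has a bounded ratio even on cycles.

Section II formulates the problem. Section III compares the protocol of [1] with the centralized optimum. The new protocol is defined in Section IV, and its building block is studied in Section V. The main theorem is proved in Section VI and the lower bounds in Section VII. Section VIII concludes the paper.

### Notation

All graphs are fixed, simple, undirected and connected, with $N\ge2$ nodes. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. The degree matrix is $D$, the Laplacian is $L$, and $\mathbf 1$ is the vector of ones. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. The imaginary unit is $\mathrm i$, and $\operatorname{Im}X=(X-\bar X)/(2\mathrm i)$, where the bar denotes entrywise conjugation. We put $\mathcal X=\{v\in\mathbb C^N:\mathbf 1^\top v=0\}$. Constants implied by $O(\cdot)$ are absolute unless stated otherwise.

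## II. The Cost Functional and Local Protocols

In this section we specify the problem and the admissible protocols. As in [1], the agents satisfy $\dot x=u$, $x(0)=x_0\in\mathbb R^N$, and the cost is

$$J(x_0,u)=\int_0^\infty q|Mx(t)|^2+r|u(t)|^2\,dt,\qquad M=(D+I)^{-1}L, \tag{1}$$

with $q,r>0$. The entry $(Mx)_i$ is the difference between $x_i$ and the average of $x$ over $\mathcal N_i\cup\{i\}$.

Using $t\sqrt{q/r}$ as the time variable turns (1) into $\sqrt{qr}$ times the same functional with unit weights. We therefore take $q=r=1$ from now on, with sampling period $\tau=T\sqrt{q/r}$.

**Definition 1.** In a *local protocol of order $\ell$*, agent $i$ has a controller state $\xi_i(k)\in\mathbb R^\ell$ with $\xi_i(0)=0$. At time $k\tau$ it sends $\zeta_i(k)=(x_i(k\tau),\xi_i(k))$ to its neighbors, and then applies

$$\xi_i(k+1)=\sum_{j\in\mathcal N_i\cup\{i\}}F_{ij}\zeta_j(k),\qquad u_i(k\tau+t)=\sum_{j\in\mathcal N_i\cup\{i\}}K_{ij}(t)\zeta_j(k)$$

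for $0\le t<\tau$. The gains are real, and $K_{ij}$ is piecewise continuous on $[0,\tau]$. Apart from common design parameters, $F_{ij}$ and $K_{ij}$ may depend only on $d_i$, $d_j$, the multiset of degrees of the neighbors of $i$, and whether $j=i$.

In particular, the gains depend neither on $k$ nor on $N$.

## III. The Centralized Optimum and the Cost of Local Tracking

We first recall the centralized solution, and then determine how far the protocol of [1] is from it. Let $P=(M^\top M)^{1/2}$.

**Lemma 1.** Every input of finite cost satisfies

$$J(x_0,u)=x_0^\top Px_0+\int_0^\infty|u+Px|^2dt .$$

Hence the minimum of (1) is $J^*(x_0)=x_0^\top Px_0$, and $J^*(x_0)\le|x_0||Mx_0|$.

*Proof.* Both $Px$ and its derivative are square integrable, so $Px(t)\to0$ and $x(t)^\top Px(t)\to0$. Now integrate $|Px|^2+|u|^2=|u+Px|^2-\frac{d}{dt}x^\top Px$. The feedback $u=-Px$ attains the minimum. ∎

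We say that a protocol has *ratio at most $\rho$* on a graph if $J\le\rho J^*(x_0)$ for all $x_0$.

In our units, the protocol of [1] with discount factor $\alpha>0$ is

$$u(k\tau+t)=-ge^{-gt}Mx(k\tau),\qquad 0\le t<\tau, \tag{2}$$

where $g=\sqrt{\alpha^2+1}-\alpha$. It is a local protocol of order zero.

**Proposition 2.** Let $g,\tau>0$ and $s=1-e^{-g\tau}$.

(a) On every graph, (2) has ratio at most $\dfrac{d_{\max}+1}{d_{\min}+1}\cdot\dfrac{e^{g\tau}}2\left(\dfrac\tau s+g\right)$.

(b) There is an absolute $c>0$ such that, for every integer $\Delta\ge2$, some graph with $d_{\max}\le\Delta$ and some $x_0$ give $J\ge c\Delta J^*(x_0)>0$ for all $g,\tau$.

*Proof.* (a) The matrix $M$ is self-adjoint for the inner product $x^\top(D+I)y$, and its eigenvalues lie in $[0,2]$. Evaluate the cost in the corresponding norm. A unit eigenvector with eigenvalue $\lambda>0$ contributes at most

$$\lambda^2(\tau+gs)\sum_{k\ge0}(1-s\lambda)^{2k}=\frac{\lambda(\tau/s+g)}{2-s\lambda}\le\frac{\lambda e^{g\tau}}2\Big(\frac\tau s+g\Big).$$

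Thus $(d_{\min}+1)J\le\frac12e^{g\tau}(\tau/s+g)\,x_0^\top Lx_0$. Moreover $P^2\ge L^2/(d_{\max}+1)^2$. The matrix square root is monotone [19], so $P\ge L/(d_{\max}+1)$.

(b) Let $b=\lfloor\Delta/2\rfloor$. Take the complete bipartite graph $K_{b,b}$ and attach $b$ leaves to each node on its right side. Let $x_0$ be one on the left side and zero elsewhere. Then $J^*(x_0)\le\sqrt2\,b$.

By symmetry, the left nodes, right nodes and leaves have common states $X_1,X_2,X_3$, which stay in $[0,1]$. Put $\delta=X_2-X_3$, and let a superscript $\circ$ denote the most recent sample. Reparametrize the time $k\tau+t$ by $\sigma=ks+1-e^{-gt}$. Then $|dX_j/d\sigma|\le1$ and

$$\frac{dX_2}{d\sigma}=\frac b{2b+1}(X_1^\circ-2X_2^\circ+X_3^\circ),\qquad\frac{dX_3}{d\sigma}=\frac{\delta^\circ}2 .$$

The leaves alone give

$$J\ge b^2\int_0^\infty\Big(\frac{\delta^2}4+\dot X_3^2\Big)dt\ge b^2\int_0^\infty|\delta\dot X_3|\,dt=\frac{b^2}2\int_0^\infty|\delta\delta^\circ|\,d\sigma .$$

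For $\sigma\le1/8$ we have $d\delta/d\sigma\ge\frac5{24}-\frac1{16}\ge\frac18$. So if $s\le1/32$, then $\delta,\delta^\circ\ge1/256$ on $[1/16,1/8]$. If $s>1/32$, then $\delta\ge s/3>1/96$ at $\sigma=s$, and $\delta,\delta^\circ\ge1/192$ on $[s,s+1/384]$. In both cases $J/b^2$ is bounded below by a positive absolute constant. ∎

On regular graphs, the bound in (a) tends to one as $\alpha,\tau\to0$. By (b), no choice of parameters achieves this on general graphs.

## IV. Towards Near-Optimal Decentralized Computation

In this section we define the new protocol. It is motivated by the following formula for the optimal trajectory:

$$e^{-Pt}x_0=\frac2\pi\int_0^\infty\cos(Pt/p)\,x_0\,\frac{dp}{1+p^2}.$$

Although $P$ is not local, each cosine solves the equation $p^2\ddot x=-M^\top Mx$, which is local. A finite sum of undamped oscillations does not converge, however, and a constant damping coefficient would overdamp the slow modes of a large network. We therefore construct a local damping that acts comparably on all modes. Its effect on the trajectory is then removed by extrapolation.

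Fix an integer design parameter $\Delta\ge3$. Let $L_\Delta$ be the Laplacian with edge weights $\omega_{ij}=\min\{1,\Delta/d_i,\Delta/d_j\}$. With $\delta_i=\min\{d_i,\Delta\}$, put $M_\Delta=\operatorname{diag}(\delta_i+1)^{-1}L_\Delta$. If $d_{\max}\le\Delta$, then $M_\Delta=M$. Define

$$\varepsilon=\min\Big\{2\tau\sqrt\Delta,\frac1{16}\Big\},\qquad B=\frac{L_\Delta}{4\Delta},\qquad C=\frac{\varepsilon M_\Delta}{\sqrt\Delta},\qquad Q=C^\top C .$$

**Lemma 3.** On every graph, $\ker B=\ker C=\operatorname{im}\mathbf 1$, $0\le B\le I/2$, $\|M_\Delta\|\le\sqrt\Delta$ and $\|C\|\le\varepsilon$. Moreover $C=VB$, where $V$ is diagonal with entries in $[2\varepsilon/\sqrt\Delta,\,2\varepsilon\sqrt\Delta]$.

*Proof.* We have $\sum_{j\in\mathcal N_i}\omega_{ij}\le\delta_i\le\Delta$, so $L_\Delta\le2\Delta I$. By the Cauchy–Schwarz inequality,

$$|M_\Delta x|^2\le\sum_i\frac{\delta_i}{(\delta_i+1)^2}\sum_{j\in\mathcal N_i}\omega_{ij}(x_i-x_j)^2\le\tfrac12x^\top L_\Delta x\le\Delta|x|^2 .$$

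Finally, $V_{ii}=4\varepsilon\sqrt\Delta/(\delta_i+1)$, and the statement on kernels follows from connectedness. ∎

We use the parameters

$$\Gamma=\frac{\sqrt\Delta}{\varepsilon^2},\qquad m=\lceil\log_2(16\Gamma)\rceil,\qquad n=\lceil3\log_2(m/\varepsilon)\rceil,$$

$$\eta_1=\frac1{24n^2},\qquad\Lambda=\ln\frac1\varepsilon,\qquad j_0=21600\,mn^4,\qquad h=\frac\Lambda{j_0+1/2}.$$

With $w=(z-1)/(z+1)$ and $\mathcal A=\{2^{-m},2^{-m+1},\dots,2^m\}$, the *damping filter* is

$$E(z)=\frac1{12(2m+1)}\sum_{a\in\mathcal A}\Big[\frac{11a}{a+w}I-a\big(aI+w(I-B)+w^{-1}B\big)^{-1}\Big]. \tag{3}$$

The *damped oscillator* with parameters $p,\eta>0$ has transfer matrix

$$H_{p,\eta}(z)=\big[p^2(z-2+z^{-1})(I+\eta E(z))+Q\big]^{-1}Q . \tag{4}$$

To combine the oscillators, let

$$\chi(t)=\frac1{1+2(2\varepsilon)^{3n}\cosh(3nt)},\qquad\psi(t)=\frac{\chi(t)}{2\cosh t},\qquad Z=h\sum_{|j|\le j_0}\psi(jh).$$

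With $c_l=(-1)^{l-1}\binom nl$ and $p_j=e^{jh}$, set

$$H(z)=\frac hZ\sum_{l=1}^n\sum_{|j|\le j_0}c_l\,\psi(jh)\,H_{p_j,\,l\eta_1}(z). \tag{5}$$

The coefficients in (5) sum to one. The protocol is

$$\begin{aligned}\hat x(k)&=x(k\tau)-\tfrac12\big(y(k-1)+y(k-2)\big),\\ y&=-H(z^2)\,\hat x,\\ u(t)&=\frac{y(k)-y(k-2)}{2\tau},\qquad t\in[k\tau,(k+1)\tau),\end{aligned} \tag{6}$$

where $z$ acts as the forward shift and all filters start at rest.

**Lemma 4.** The protocol (6) is a local protocol of order $O(m^2n^5)$. Its trajectory equals $x_0$ on $[0,2\tau]$ and then interpolates linearly between the values $\bar x_k:=x(2(k+1)\tau)$, where

$$\sum_{k\ge0}\bar x_kz^{-k}=\frac z{z-1}\,(I-H(z))\,x_0 . \tag{7}$$

*Proof.* The relation $y=-H_{p,\eta}(z)\hat x$ is realized by

$$p^2\big(v_k+\eta(Ev)_k\big)=-C^\top C(y_k+\hat x_k),\qquad y_{k+1}=2y_k-y_{k-1}+v_k,$$

with $y_0=y_{-1}=0$. The term of the sum in (3) with index $a$ maps $v$ to $11f-f'$, where

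$$\begin{aligned}(1+a)f_k&=(1-a)f_{k-1}+a(v_k+v_{k-1}),\\(1+a)f'_k&=(2I-4B)f'_{k-1}-(1-a)f'_{k-2}+a(v_k-v_{k-2}).\end{aligned}$$

Thus $v_k$ enters $(Ev)_k$ through a positive scalar, and each agent finds its entry of $v_k$ by a division.

One step of this recursion takes two exchanges. The first provides the products with $B$ and $C$, and the second the product with $C^\top$. Replacing $z$ by $z^2$ means that a step started at instant $k$ must be complete at instant $k+2$. It therefore suffices to store the intermediate results for one period. At each instant, the agents send the data for the first exchange of the new step together with those for the second exchange of the previous step. This is a time-invariant realization with $O(m)$ variables per agent and oscillator, and its gains are as in Definition 1. There are $n(2j_0+1)=O(mn^5)$ oscillators.

By (6), $\hat x(k+1)=\hat x(k)$, so $\hat x(k)=x_0$ for all $k\ge0$. Hence $y(2k)=y(2k+1)=y_k$, where $(y_k)$ is now the response of $-H(z)$ to the constant input $x_0$. On $[2k\tau,2(k+1)\tau)$ the input is $(y_k-y_{k-1})/(2\tau)$. So $\bar x_k=x_0+y_k$, which gives (7). ∎

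## V. The Damped Oscillator

In this section we study a single oscillator. The space $\mathcal X$ is invariant under $B$, $Q$ and $E(z)$. In this section and the next, these operators are restricted to $\mathcal X$, where $B$ and $Q$ are positive definite. They do not commute in general.

Let $e_\lambda(z)$ be the eigenvalue of $E(z)$ that corresponds to an eigenvalue $\lambda\in(0,1/2]$ of $B$. For $0<\theta<\pi$ we write $\nu=2\sin(\theta/2)$.

**Lemma 5.**

(a) For $|z|\ge1$ we have $|e_\lambda(z)|\le1$. If also $\operatorname{Im}z\ge0$, then $\operatorname{Im}e_\lambda(z)\le0$.

(b) For $0<\theta<\pi$ we have $\operatorname{Im}e_\lambda(e^{\mathrm i\theta})<0$.

(c) If $0<\theta\le\pi/2$ and $\nu/(8\Gamma)\le\lambda\le8\Gamma\nu$, then $\operatorname{Im}e_\lambda(e^{\mathrm i\theta})\le-1/(90m)$.

*Proof.* For $|z|>1$, both $w$ and $(1-\lambda)w+\lambda/w$ have positive real part. Each term in (3) thus has modulus at most $12$. The bound $|e_\lambda|\le1$ extends to the unit circle because $e_\lambda$ is rational.

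For $z=e^{\mathrm i\theta}$ we have $w=\mathrm it$ with $t=\tan(\theta/2)$. Put

$$\xi=(1-\lambda)t-\frac\lambda t,\qquad\gamma(s)=\sum_{a\in\mathcal A}\frac{as}{a^2+s^2}.$$

Then $-12(2m+1)\operatorname{Im}e_\lambda=11\gamma(t)-\gamma(\xi)$. The function $\gamma$ is odd. For $s>0$, comparison with two geometric series gives $0<\gamma(s)\le4$. On $[2^{-m},2^m]$ we have $\gamma(s)\ge2/5$, since some $a\in\mathcal A$ is within a factor two of $s$.

We claim that $\gamma(\xi)\le10\gamma(t)$. Only the case $0<\xi\le t$ needs an argument.

- If $t\le2^{-m}$, the claim holds because $\gamma$ increases on $[0,2^{-m}]$.
- If $2^{-m}\le t\le2^m$, then $\gamma(\xi)\le4\le10\gamma(t)$.
- If $t\ge2^m$, then $\xi\ge t/3$. As $s\gamma(s)$ increases for $s>0$, we get $\gamma(\xi)\le3\gamma(t)$.

Consequently,

$$-12(2m+1)\operatorname{Im}e_\lambda(e^{\mathrm i\theta})\ge\max\{\gamma(t),\gamma(-\xi)\}. \tag{8}$$

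This proves (b). As a function of $w$, $\operatorname{Im}e_\lambda$ is bounded and harmonic in the first quadrant, and it vanishes on the positive real axis. The maximum principle now gives the rest of (a).

In case (c) we have $\nu/2\le t\le\min\{\nu,1\}$, so $\lambda/t\in[1/(8\Gamma),16\Gamma]$. If $t\ge1/(16\Gamma)$, then $\gamma(t)\ge2/5$. Otherwise $t\le\lambda/(2t)$, so $-\xi\in[1/(16\Gamma),16\Gamma]$ and $\gamma(-\xi)\ge2/5$. In both cases (c) follows from (8). ∎

**Lemma 6.** Let $p\ge\varepsilon$ and $0<\eta\le1/2$. On $\mathcal X$, $H_{p,\eta}$ is strictly proper, has no poles in $|z|\ge1$, and satisfies $H_{p,\eta}(1)=I$.

*Proof.* By Lemma 5(a), it suffices to show that the bracket in (4) is invertible for $|z|\ge1$. Suppose that it annihilates a unit vector $v\in\mathcal X$. After conjugation we may assume $\operatorname{Im}z\ge0$. With $\kappa=z-2+z^{-1}$ and $e=v^*E(z)v$, we have

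$$p^2\kappa(1+\eta e)=-|Cv|^2\in[-\varepsilon^2,0).$$

The number $e$ is a convex combination of the $e_\lambda(z)$. Hence $0<|\kappa|\le2$ and $\arg(1+\eta e)\in(-\pi/2,0]$. Also $\operatorname{Im}\kappa\ge0$. The product can then be negative only if $\kappa\in[-2,0)$ and $\operatorname{Im}e=0$. The first condition gives $z=e^{\mathrm i\theta}$ with $0<\theta\le\pi/2$, and the second contradicts Lemma 5(b). ∎

We also need a quantitative version that is uniform in the graph and in the frequency. Fix $\theta\in(0,\pi)$ and put

$$S=Q/\nu^2,\qquad E=E(e^{\mathrm i\theta}),\qquad R(p,\eta)=\big(S-p^2(I+\eta E)\big)^{-1}.$$

Then $H_{p,\eta}(e^{\mathrm i\theta})=R(p,\eta)S$. Let $\beta=1/(3n)$ and $\beta_0=\eta_1/(900m)$.

**Lemma 7.** For complex $p\neq0$, the inverse $R(p,\eta)$ exists in the following cases, with the stated bounds.

(a) If $\arg p=-\beta$, $\eta\in\mathbb C$ and $|\eta|\le\beta/2$, then $\|p^2R\|\le2/\beta$.

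(b) If $\varepsilon\le|p|\le1/\varepsilon$, $-\beta\le\arg p\le\beta_0$ and $\eta_1\le\eta\le1/4$, then $\|p^2R\|\le360m/\eta_1$.

*Proof.* (a) The operator $p^{-2}S-I$ is normal, and its eigenvalues have modulus at least $\sin2\beta\ge\beta$. The perturbation $\eta E$ has norm at most $\beta/2$.

(b) First let $\arg p\le0$. Put $\varphi=-2\arg p$ and $K=C/(\nu|p|)$. For a unit vector $v\in\mathcal X$, let

$$f=e^{\mathrm i\varphi}K^\top Kv-(I+\eta E)v . \tag{9}$$

We show that $|f|\ge\eta/(180m)$, and may assume $|f|\le1/4$. Multiplying (9) by $v^*$ gives

$$\tfrac12\le|Kv|^2\le\tfrac32,\qquad-\eta\operatorname{Im}(v^*Ev)\le|f| . \tag{10}$$

Since $\|K\|\le1/\nu$, it follows that $\nu^2\le2$, that is, $\theta\le\pi/2$.

By Lemma 3, $K=V'B$, where $V'$ is diagonal with entries in $[1/(\Gamma\nu),\Gamma/\nu]$. Let $\Pi_+$ and $\Pi_-$ be the spectral projectors of $B$ for the eigenvalues above $8\Gamma\nu$ and below $\nu/(8\Gamma)$, respectively. Then

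$$|\Pi_+v|\le\frac{|Bv|}{8\Gamma\nu}\le\frac{|Kv|}8\le\frac16 .$$

Moreover $\|\Pi_-K^\top\|=\|\Pi_-BV'\|\le1/8$, and $\Pi_-$ commutes with $E$. Applying $\Pi_-$ to (9) yields $\frac34|\Pi_-v|\le\frac16+\frac14$, so $|\Pi_-v|\le5/9$.

At least half of $|v|^2$ therefore belongs to eigenvalues covered by Lemma 5(c). Together with Lemma 5(b), this gives $-\operatorname{Im}(v^*Ev)\ge1/(180m)$. By (10), $\|p^2R\|\le180m/\eta_1$.

If $0<\arg p\le\beta_0$, then

$$\big\|(p^2-|p|^2)(I+\eta E)R(|p|,\eta)\big\|\le2\beta_0\cdot\frac54\cdot\frac{180m}{\eta_1}=\frac12,$$

and a Neumann series completes the proof. ∎

## VI. Consensus and Cost Analysis

We now analyze the full protocol. Its cost will be expressed through the imaginary part of $H$ on the unit circle, which we estimate first. For fixed $\theta$, let

$$W=(I+S)^{1/2},\qquad U=S^{1/2}W^{-1}.$$

**Lemma 8.** On every graph, for all $\theta\in(0,\pi)$ and $x\in\mathcal X$,

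$$\big|W\operatorname{Im}H(e^{\mathrm i\theta})\,x\big|\le(1+O(\varepsilon))\,|Ux| .$$

*Proof.* With $p=e^t$, define

$$\Phi(t,\eta)=W\,R(p,\eta)\,\big(I+p^2(I+\eta E)\big).$$

The resolvent identity gives $W(RS-U^2)=\Phi U^2$. Since $W$ and $U$ are real, (5) implies

$$W\operatorname{Im}H=\frac1Z\operatorname{Im}\Big(\sum_{l=1}^nc_l\,\Sigma(l\eta_1)\Big)U^2,\qquad\Sigma(\eta):=h\sum_{|j|\le j_0}\psi(jh)\Phi(jh,\eta). \tag{11}$$

*Step 1: bounds on the integrand.* Let $|\operatorname{Im}t|\le\beta$ and $s=|\operatorname{Re}t|$. Then $\operatorname{Re}\cosh(3nt)\ge\frac12\cosh(3ns)$ and $|\cosh t|\ge\frac12\cosh s$. So $\psi$ is analytic in this strip, and

$$|\psi(t)|\le\frac{|\chi(t)|}{\cosh s},\qquad|\chi(t)|\le\min\{1,\;2\cdot8^{-n}e^{-3n(s-\Lambda)}\}. \tag{12}$$

Suppose that $|\eta|\le1$ and $\|p^2R\|\le K_0$, where $K_0\ge1$. From $SR=I+p^2(I+\eta E)R$ we get $\|SR\|\le3K_0$. Hence $\|S^{1/2}R\|^2\le\|R\|\|SR\|\le3K_0^2/|p|^2$, and

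$$\|\Phi\|\le K_0(|p|^{-2}+2|p|^{-1})(1+2|p|^2).$$

It follows that $\|\psi\Phi\|\le12K_0e^s|\chi|$, and therefore

$$\|\psi\Phi\|\le\begin{cases}12K_0/\varepsilon,&s\le\Lambda,\\24K_0\,8^{-n}e^{-(s-\Lambda)}/\varepsilon,&s\ge\Lambda.\end{cases} \tag{13}$$

*Step 2: from the sum to an integral.* Put

$$\mathcal I(\eta)=\int_{-\Lambda-\mathrm i\beta}^{\Lambda-\mathrm i\beta}\psi(t)\Phi(t,\eta)\,dt .$$

Let $\eta=l\eta_1$ with $1\le l\le n$. On the rectangle $|\operatorname{Re}t|\le\Lambda$, $-\beta\le\operatorname{Im}t\le\beta_0$, Lemma 7(b) shows that $\Phi$ is analytic and that (13) holds with $K_0=O(mn^2)$. By the residue theorem, $\Sigma(\eta)$ is the counterclockwise integral of

$$\psi(t)\Phi(t,\eta)\,\big(1-e^{-2\pi\mathrm it/h}\big)^{-1}$$

around this rectangle.

Since $\Lambda\le n$, we have $\beta/h\ge\beta_0/h\ge n$. So the last factor is within $8^{-n}$ of one on the lower side, and within $8^{-n}$ of zero on the upper side. On the vertical sides it lies in $(0,1)$, because $\Lambda=(j_0+\frac12)h$. By (13),

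$$\|\Sigma(l\eta_1)-\mathcal I(l\eta_1)\|=O(mn^38^{-n}/\varepsilon). \tag{14}$$

*Step 3: removing the damping.* By Lemma 7(a) and (13), $\mathcal I(\eta)$ is analytic for $|\eta|\le\beta/2$ and has norm $O(n^2/\varepsilon)$ there. Up to sign, $\mathcal I(0)-\sum_lc_l\mathcal I(l\eta_1)$ is the $n$th forward difference of $\mathcal I$ with step $\eta_1$. Its norm is at most $\eta_1^n\max_{[0,n\eta_1]}\|\mathcal I^{(n)}\|$. As $n\eta_1=\beta/8$, Cauchy's estimate on discs of radius $\beta/4$ bounds this by

$$n!\,(4\eta_1/\beta)^n\,O(n^2/\varepsilon)=O(n^22^{-n}/\varepsilon).$$

Next, let $\mathcal I_\infty$ be the integral of $\psi(t)\Phi(t,0)$ over the whole line $\mathbb R-\mathrm i\beta$. Lemma 7(a) and (13) give $\|\mathcal I(0)-\mathcal I_\infty\|=O(n8^{-n}/\varepsilon)$. Combining these estimates with (14) and $\sum_l|c_l|\le2^n$, we find

$$\Big\|\sum_lc_l\Sigma(l\eta_1)-\mathcal I_\infty\Big\|=O(mn^32^{-n}/\varepsilon)=O(\varepsilon). \tag{15}$$

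The last equality uses $n^32^{-n/3}=O(1)$ and $2^{-2n/3}\le(\varepsilon/m)^2$.

*Step 4: the undamped integral.* The operator $\mathcal I_\infty$ is a function of $S$. At an eigenvalue $\mu>0$ of $S$, its value is

$$\int_{\mathbb R-\mathrm i\beta}\psi(t)\sqrt{1+\mu}\;\frac{1+e^{2t}}{\mu-e^{2t}}\,dt .$$

The complex conjugate is the same integral over $\mathbb R+\mathrm i\beta$. The only pole between the two lines is $t_0=\frac12\ln\mu$. The imaginary part is thus $\pi$ times the residue at $t_0$, namely

$$-\frac\pi2\,\chi(t_0)\sqrt{\frac{1+\mu}\mu}.$$

Since $0<\chi(t_0)\le1$, we obtain

$$\|(\operatorname{Im}\mathcal I_\infty)\,U\|\le\pi/2 . \tag{16}$$

*Step 5: normalization.* Repeat Step 2 and the tail estimate with $\Phi$ replaced by $1$, using (12). After shifting the line of integration to $\mathbb R$, this gives

$$\Big|Z-\int_{\mathbb R}\psi\,dt\Big|\le(4\Lambda+8)8^{-n}\le\varepsilon .$$

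For real $t$ we have $\psi\,dt=\chi\,dp/(1+p^2)$ and

$$1-\chi\le\min\{1,(2\varepsilon/p)^2\}+\min\{1,(2\varepsilon p)^2\}.$$

The first term has integral at most $4\varepsilon$ against $dp/(1+p^2)$. So does the second, by the substitution $p\mapsto1/p$. Hence $Z\ge\pi/2-9\varepsilon>1$. The lemma follows from this bound, (11), (15), (16) and $\|U\|\le1$. ∎

The main result can now be stated and proved.

**Theorem 9.** There is an absolute constant $c$ with the following property. Let $T,q,r>0$ and let $\Delta\ge3$ be an integer. Put $\tau=T\sqrt{q/r}$ and $\varepsilon=\min\{2\tau\sqrt\Delta,1/16\}$. Then (6) is a local protocol of order at most

$$c\,\ln^2(\Delta/\varepsilon)\,\ln^5(\varepsilon^{-1}\ln\Delta),$$

and the following hold.

(a) On every connected graph, whatever its degrees, and for every $x_0$, all states converge to the average of the initial states.

(b) On every connected graph with $d_{\max}\le\Delta$, and for every $x_0$,

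$$J(x_0,u)\le\Big(1+c\,T\sqrt{q\Delta/r}\Big)\,J^*(x_0).$$

*Proof.* The bound on the order follows from Lemma 4. Adding a multiple of $\mathbf 1$ to $x_0$ does not change the input, so we may assume $x_0\in\mathcal X$.

(a) Lemma 6 applies to every term of (5). So, on $\mathcal X$, $H$ has no poles in $|z|\ge1$ and $H(1)=I$. The right side of (7) then has no poles in $|z|\ge1$. Hence $\bar x_k\to0$ exponentially, and $x(t)\to0$.

(b) Put $a(\theta)=\sum_{k\ge0}\bar x_k\cos((k+\frac12)\theta)$. On the unit circle, $z/(z-1)=e^{\mathrm i\theta/2}/(\mathrm i\nu)$. Multiplying (7) by $e^{-\mathrm i\theta/2}$ and taking real parts gives

$$\nu\,a(\theta)=-\operatorname{Im}H(e^{\mathrm i\theta})\,x_0 .$$

Also $\nu a(\theta)=\sum_{k\ge1}(\bar x_{k-1}-\bar x_k)\sin k\theta$. Parseval's identity for these two series and Lemma 8 give

$$\begin{aligned}\sum_{k\ge0}\big(|C\bar x_k|^2+|\bar x_{k+1}-\bar x_k|^2\big)&=\frac2\pi\int_0^\pi\big|W\operatorname{Im}H(e^{\mathrm i\theta})\,x_0\big|^2d\theta\\&\le(1+O(\varepsilon))\,\frac2\pi\int_0^\pi x_0^\top Q(\nu^2I+Q)^{-1}x_0\,d\theta\\&\le(1+O(\varepsilon))\,x_0^\top Q^{1/2}x_0 .\end{aligned} \tag{17}$$

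In the last line we used that, for $\sigma>0$,

$$\frac2\pi\int_0^\pi\frac{\sigma^2\,d\theta}{\sigma^2+2-2\cos\theta}=\frac{2\sigma}{\sqrt{\sigma^2+4}}\le\sigma .$$

Let $\tau_0=\varepsilon/\sqrt\Delta\le2\tau$. Since $d_{\max}\le\Delta$, we have $C=\tau_0M$ and $Q^{1/2}=\tau_0P$. Lemma 4 and the convexity of $|Mx|^2$ yield

$$J\le2\tau|Mx_0|^2+\sum_{k\ge0}\Big(2\tau|M\bar x_k|^2+\frac{|\bar x_{k+1}-\bar x_k|^2}{2\tau}\Big).$$

The sum is at most $2\tau/\tau_0^2$ times the left side of (17). Furthermore $|Mx_0|^2\le\|P\|J^*(x_0)\le\sqrt\Delta\,J^*(x_0)$. Therefore

$$J\le\Big(2\tau\sqrt\Delta+\frac{2\tau}{\tau_0}\,(1+O(\varepsilon))\Big)J^*(x_0).$$

As $2\tau/\tau_0=\max\{1,32\tau\sqrt\Delta\}$ and $2\tau\varepsilon/\tau_0=2\tau\sqrt\Delta$, this proves (b). ∎

**Remark 10.** The parameter $\Delta$ can be chosen without any information on the network. For $\tau\le1/3$, take $\Delta=\lfloor1/\tau\rfloor$. The common design parameters are then only $T,q,r$. The protocol achieves consensus on all connected graphs, and has ratio $1+O(\sqrt\tau)$ on those with $d_{\max}\le1/\tau$.

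## VII. Limits of Local Protocols

In this section we show that the sampling term in Theorem 9 cannot be removed, and that the order has to grow with $\Delta$. The second statement rests on a parity obstruction: a recursion that depends on $\varsigma^2$ cannot imitate $e^{-\varsigma t}$ over too many scales.

We use the Remez inequality [18] in the following form. If $f$ is a polynomial of degree at most $d$ and $\mathcal F\subset[-Y,Y]$ has measure $|\mathcal F|>0$, then

$$\max_{[-Y,Y]}|f|\le(8Y/|\mathcal F|)^d\sup_{\mathcal F}|f| .$$

It extends to complex coefficients by considering $\operatorname{Re}(e^{\mathrm i\varphi}f)$.

**Lemma 11.** Let $A_0,A_1\in\mathbb R^{\mu\times\mu}$, $v_1,v_2\in\mathbb R^\mu$, $\rho\ge1$, $\Theta>1$ and $0<\varsigma_0\le1/(3\rho\tau)$. Suppose that for each $\varsigma$ in a dense subset of $[\varsigma_0/\Theta,\varsigma_0]$ there is a real, locally absolutely continuous function $e$ with

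$$e(0)=1,\qquad e(k\tau)=v_1^\top(A_0+\varsigma^2A_1)^kv_2\quad(k\ge0),\qquad\int_0^\infty\varsigma^2e^2+\dot e^2\,dt\le\rho\varsigma .$$

Then $\ln\Theta=O(\mu^2\ln(2\rho))$.

*Proof.* Put $\sigma=\tau\varsigma$, $\varrho=3\rho$ and $e_k=e(k\tau)$. With integrals taken over the $k$th sampling interval,

$$(e_{k+1}-e_k)^2\le\tau\int\dot e^2,\qquad e_k^2\le\frac2\tau\int e^2+2\tau\int\dot e^2 .$$

Since $\sigma\le1/\varrho\le1$, it follows that

$$\sum_{k\ge0}\sigma^2e_k^2+(e_{k+1}-e_k)^2\le\varrho\sigma . \tag{18}$$

Define the rational function

$$F(s)=\frac\sigma{1+\sigma s}\sum_{k\ge0}e_k\Big(\frac{1-\sigma s}{1+\sigma s}\Big)^k .$$

It is strictly proper and has no poles in $\operatorname{Re}s\ge0$. By Parseval's identity and (18), $\int_{\mathbb R}|F(\mathrm iy)|^2dy=\pi\sigma\sum_ke_k^2\le\pi\varrho$.

*Step 1: $F$ is far from even and far from odd.* We have

$$2sF(s)-1=\sum_{k\ge1}(e_k-e_{k-1})\Big(\frac{1-\sigma s}{1+\sigma s}\Big)^k .$$

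At $s=\varrho$, the Cauchy–Schwarz inequality and (18) bound the right side in modulus by $1/2$. Thus $F(\varrho)\ge1/(4\varrho)$.

Let $f(y)=F(\mathrm iy)\pm F(-\mathrm iy)$, with either sign. Cauchy's formula gives

$$\int_{\mathbb R}\frac{f(y)}{\varrho-\mathrm iy}\,dy=2\pi F(\varrho)\ge\frac\pi{2\varrho}.$$

Put $Y=200\varrho^3$. Since $\int|f|^2\le4\pi\varrho$, the region $|y|>Y$ contributes at most $0.36/\varrho$ in modulus. The same holds for any set of measure at most $1/(100\varrho)$. For every such set $\mathcal F$, therefore,

$$\int_{[-Y,Y]\setminus\mathcal F}|f(y)|\,dy\ge\frac12 . \tag{19}$$

*Step 2: choice of scale.* By Cramer's rule, $F(s)=\sigma G_1(\sigma s,\sigma^2)/G_2(\sigma s,\sigma^2)$. Here $G_1(w,\sigma^2)$ and $G_2(w,\sigma^2)$ are fixed polynomials of total degree at most $d=3\mu+1$ in $(w,\sigma)$. For admissible $\sigma$, neither vanishes identically in $w$. Write

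$$g_j(y):=G_j(\mathrm i\sigma y,\sigma^2)=\sum_{k=0}^d\sigma^kg_{jk}(y),\qquad j=1,2 .$$

The polynomials $g_{jk}$ do not depend on $\sigma$, and $g_{jk}(-y)=(-1)^kg_{jk}(y)$. Let $\|\cdot\|_Y$ be the maximum norm on $[-Y,Y]$.

For each $j$, the function $\max_k(k\ln\sigma+\ln\|g_{jk}\|_Y)$ is piecewise affine in $\ln\sigma$, with at most $d$ breakpoints. The range of $\ln\sigma$ thus contains an interval of length $3a$, where $a=\ln\Theta/(6d+3)$, on which both functions are affine. Choose an admissible $\sigma$ with $\ln\sigma$ in the middle third of this interval. We may assume $a\ge2$.

If $k_j$ is the maximizing index, the $k$th term of $g_j$ has norm at most $e^{-a|k-k_j|}$ times that of the dominant term. With $\epsilon_j=(-1)^{k_j}$, it follows that

$$|g_j(y)-\epsilon_jg_j(-y)|\le12e^{-a}\|g_j\|_Y,\qquad|y|\le Y. \tag{20}$$

*Step 3: comparison.* Take $f(y)=F(\mathrm iy)-\epsilon_1\epsilon_2F(-\mathrm iy)$. Then

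$$g_2(y)f(y)=\sigma\big(g_1(y)-\epsilon_1g_1(-y)\big)+\epsilon_1F(-\mathrm iy)\big(g_2(-y)-\epsilon_2g_2(y)\big).$$

We have $|F(\mathrm iy)|\le1$ on a subset of $[-Y,Y]$ of measure at least $2Y-\pi\varrho\ge Y$. So the Remez inequality gives $\sigma\|g_1\|_Y\le8^d\|g_2\|_Y$. It also shows that the subset $\mathcal F$ of $[-Y,Y]$ where $|g_2|<(800\varrho Y)^{-d}\|g_2\|_Y$ has measure at most $1/(100\varrho)$. By (19) and (20),

$$\tfrac12\le12e^{-a}(800\varrho Y)^d\big(2Y8^d+\sqrt{2\pi\varrho Y}\big).$$

Hence $a=O(d\ln\varrho)$, which proves the lemma. ∎

**Theorem 12.** There is an absolute $c>0$ with the following property. Let $\Delta\ge3$ be an integer, and suppose that a local protocol of order $\ell$ has ratio at most $\rho$ on all graphs with $d_{\max}\le\Delta$. Then:

(a) $\rho\ge1+c\min\{\tau\sqrt\Delta,1\}$;

(b) if $\tau\sqrt\Delta\le1$, then $(\ell+1)^2\ln(2\rho)\ge c\ln\Delta$.

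*Proof.* (a) Take $K_{2,\Delta}$, and label the two nodes of degree $\Delta$ by $1$ and $2$. The eigenvalues of $P$ are:

- $0$, on $\mathbf 1$;
- $\Delta/(\Delta+1)$, on $(1,-1,0,\dots,0)$;
- $2/3$, on the zero-sum vectors that vanish at nodes $1$ and $2$;
- $\sigma$, on $(\Delta,\Delta,-2,\dots,-2)$, where $\sigma^2=(\Delta+2)\big(\frac{\Delta}{(\Delta+1)^2}+\frac29\big)$.

Thus $\|P\|=\sigma\ge\sqrt{2\Delta}/3$ and

$$P_{12}=\frac\Delta2\Big(\frac\sigma{\Delta+2}-\frac1{\Delta+1}\Big).$$

This is positive for $\Delta\ge3$, and $P_{12}/\sigma\to1/2$ as $\Delta\to\infty$. So $P_{12}\ge c_0\sigma$ for an absolute $c_0>0$.

Let $x_0$ be the second unit vector, so that $J^*(x_0)\le\sigma$. At time zero, agent $1$ receives only zeros, and so $x_1=0$ on $[0,\tau]$. Variation of constants and Lemma 1 give $|x(t)-e^{-Pt}x_0|^2\le t(J-J^*)$. For $t=\min\{\tau,c_0/\sigma\}$ we obtain

$$\sqrt{t(\rho-1)\sigma}\ge|(e^{-Pt})_{12}|\ge c_0\sigma t-\tfrac12\sigma^2t^2\ge\tfrac12c_0\sigma t .$$

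Hence $\rho-1\ge c_0^2\sigma t/4$, which proves (a).

(b) Arrange $k_0\ge3$ hubs in cyclic order. Join each two consecutive hubs through $b=\lfloor\Delta/2\rfloor$ intermediate nodes of degree two. By linearity, the cost inequality extends to complex initial states. Let $\varphi$ be a multiple of $2\pi/k_0$. Give hub $j$ the initial state $e^{\mathrm ij\varphi}$, and give the intermediate nodes the initial state zero. Put $\varsigma^2=b(2+2\cos\varphi)$.

By Definition 1 and induction, the message of hub $j$ has the form $e^{\mathrm ij\varphi}\zeta(k)$. The message of a node between hubs $j$ and $j+1$ has the form $(e^{\mathrm ij\varphi}+e^{\mathrm i(j+1)\varphi})\zeta'(k)$. The messages received by hub $j$ sum to $\varsigma^2e^{\mathrm ij\varphi}\zeta'(k)$. So $(\zeta,\zeta')$ obeys a real linear recursion of dimension $2\ell+2$, whose matrix is affine in $\varsigma^2$ with coefficients independent of $k_0$.

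Let $X(t)$ and $X'(t)$ be the corresponding real amplitudes of the agents' states, and put $e=X-2X'$. Then $e(0)=1$. For $\varsigma\ge1$,

$$\frac J{k_0}\ge\int_0^\infty\frac{\varsigma^2e^2}9+\dot X^2+\varsigma^2\dot X'^2\,dt\ge\frac19\int_0^\infty\varsigma^2e^2+\dot e^2\,dt .$$

Lemma 1 gives $J^*/k_0\le\sqrt{1+\varsigma^2/9}\le2\varsigma$.

As $k_0$ and $\varphi$ vary, $\varsigma$ takes a dense set of values in $[1,\sqrt\Delta]$. If $\sqrt\Delta\le54\rho$, the claim is immediate. Otherwise it follows from Lemma 11, with $18\rho$ in place of $\rho$ and $\varsigma_0=\Theta=\sqrt\Delta/(54\rho)$. ∎

The same obstruction shows that Theorem 9 depends on the particular form of (1). Locality of the state weight alone is not sufficient.

**Proposition 13.** For the edge cost $\int_0^\infty2x^\top Lx+|u|^2dt$ of [1, Eq. (5)], no local protocol of finite order has a bounded ratio on all cycles.

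*Proof.* Lemma 1 holds with $M$ replaced by $(2L)^{1/2}$. On a cycle, the initial state $x_0=(e^{\mathrm ij\varphi})_j$ gives $x(t)=e(t)x_0$ with $e$ real. The samples of $e$ come from a recursion of dimension $\ell+1$ that is affine in $\varsigma^2=4-4\cos\varphi$. The cost per agent is $\int_0^\infty\varsigma^2e^2+\dot e^2dt$, and the optimal cost per agent is $\varsigma$. The values of $\varsigma$ are dense in $[0,\sqrt8]$. A bounded ratio would therefore let us apply Lemma 11 with arbitrarily large $\Theta$, a contradiction. ∎

## VIII. Conclusion

We have shown that, for single integrators with the neighborhood-average cost, local computation of the gains is compatible with near-optimal global performance. One time-invariant protocol, whose order does not depend on the number of agents, achieves consensus on every fixed connected graph. When the degrees do not exceed its design parameter $\Delta$, its cost is within a factor $1+O(T\sqrt{q\Delta/r})$ of the centralized optimum. The corresponding worst-case factor for the protocol of [1] is of order $\Delta$, however fast the sampling.

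For a fixed value of $T\sqrt{q\Delta/r}$ in $(0,1]$, the order that a local protocol needs for a bounded ratio lies between constant multiples of $\sqrt{\log\Delta}$ and $\log^2\Delta\,(\log\log\Delta)^5$ as $\Delta\to\infty$. The exact growth remains open. The numerical constants in our construction were chosen to simplify the proofs and are far too large for direct implementation.
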